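\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Real}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title[Learning rates steer RL in LQ control]{Learning Rates Can Steer
Reinforcement Learning in Every LQ Control Problem outside Three Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Szita and L\H{o}rincz stated that greedy TD(0) and Sarsa(0) solve the
linear-quadratic (LQ) control problem for all learning rates that obey a cap
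and the Robbins--Monro conditions. We determine the problems on which such a
guarantee is possible. For TD(0) they form three explicit families. On every
other problem, mildly distorted learning rates make the estimate converge,
with probability one, to any prescribed point of an unbounded open set, or
follow any path in it. Sarsa(0) is safe only for the zero system, and with a
Kalman filter no problem is safe. We also show that the particular learning
rates proposed by those authors fail when the spectral radius of the optimal
closed loop exceeds $(1-p)^{-1/4}$, where $p$ is the stopping probability.
This constant is sharp.
\end{abstract}

\maketitle

\section{Introduction}

With a lookup table, the limit of Q-learning does not depend on the learning
rates. They may be any function of the past, provided that the
Robbins--Monro conditions hold in each entry \cite{tsitsiklis}. With linear
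function approximation there is no such guarantee in general \cite{baird}.
Szita and L\H{o}rincz \cite{szita} proposed that LQ control is an exception.
This is plausible, because the Bellman operator maps quadratic functions to
quadratic functions, so there is no approximation error. Their main theorem
assumes a large enough initial estimate and a feedback whose closed loop has
norm at most $(1-p)^{-1/2}$. It asserts convergence to the optimal policy for
\emph{all} learning rates with
\begin{equation}\label{e:SL}
 0<\alpha_t\le\norm{x_t}^{-4},\qquad \sum_t\alpha_t=\infty,\qquad
 \sum_t\alpha_t^2<\infty .
\end{equation}
The proof has gaps. For example, it bounds the error matrix from below by its
norm times the identity, and it deduces that the states are bounded from a
growth factor larger than one.

Other positive results on learning in LQ problems concern policy iteration
\cite{bradtke} or actor-critic methods \cite{zhou,na}, and the general theory
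of Sarsa needs a policy that depends weakly on the weights \cite{melo}. On
the negative side, there are specially built control problems on which
learning fails \cite{fairbank,mehta}, including tabular Monte Carlo examples
in which the update frequencies or learning rates are responsible
\cite{chen,oliviers}. For policy evaluation, there is an exact criterion for
convergence on a fixed set of transitions \cite{merke}. It is also known that
reversibility makes TD a gradient method \cite{ollivier,brandfonbrener}, and
that without it TD with a nonlinear approximator can spiral outwards
\cite{vanroy}. These last works are the closest to ours in spirit.

In this paper we classify \emph{all} LQ control problems. Three explicit
families admit a function that decreases, on average, under every TD update.
In all other problems, the learning rates alone can choose the limit of the
algorithm. The underlying idea is Carath\'eodory's form of the second law of
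thermodynamics \cite{caratheodory}: either a one-form has an integrating
factor, or the curves on which it vanishes reach an open set. The main work is
to decide this alternative globally for the one-form given by the nonlinear
Riccati residual (Lemma~\ref{l:key}).

The results add three things to the work above. (i) They give a necessary and
sufficient condition on the system and cost matrices, and show that failure
is the rule in every dimension above one and for every $p$. (ii) The
condition reflects the greedy policy. Some problems fail although their
linearization at the optimum is symmetric, and one family is safe although
its Bellman residual is not a gradient. (iii) We find the exact barrier for
the explicit learning rates of \cite{szita}, where no adversary is involved.

\section{The LQ control problem}

We use the model of \cite{szita}. The state $x_t\in\Real^n$ and the control
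$u_t\in\Real^m$ obey $x_{t+1}=Fx_t+Gu_t$. At each step the episode stops with
probability $p\in(0,1)$, at cost $x_t^TQ^fx_t$. Otherwise the cost is
$c(x_t,u_t)=x_t^TQx_t+u_t^TRu_t$. We assume $Q\ge0$, $R>0$, $Q^f>0$, and put
\[
 \gamma=1-p,\qquad C=pQ^f+\gamma Q>0,\qquad W=GR^{-1}G^T .
\]
Restarts are not specified in \cite{szita}. We start each episode at an
independent draw from a law $\nu$ of full support, for example a Gaussian, so
that excitation is never lacking. The index $t$ runs on across episodes.

Let $\cS$ be the space of symmetric matrices, with inner product
$\ip{H_1}{H_2}=\tr H_1H_2$ and norm $|\cdot|$. Let $\cP\subset\cS$ be the cone
of positive definite matrices. The spectral radius is denoted by $\rho$.

\subsection{The cost-to-go function}

The estimate $V(x)=x^T\Pi x$ has greedy gain and closed loop
\[
 L_\Pi=-(R+G^T\Pi G)^{-1}G^T\Pi F,\qquad A_\Pi=F+GL_\Pi .
\]
TD(0) applies $u_t=L_{\Pi_t}x_t$ and updates
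\[
 \Pi_{t+1}=\Pi_t+\alpha_t\delta_tx_tx_t^T,\qquad
 \delta_t=\begin{cases}
 x_t^TQ^fx_t-V_t(x_t)&\text{at a stop},\\
 c(x_t,u_t)+V_t(x_{t+1})-V_t(x_t)&\text{otherwise}.
 \end{cases}
\]
This is the algorithm analysed in the proof in \cite{szita}. Exploration noise
is treated in Section~\ref{s:kalman}. Let $\cF_t$ be the history up to $x_t$,
before the decision to stop. Then $E(\delta_t|\cF_t)=x_t^TD(\Pi_t)x_t$, where
\begin{equation}\label{e:D}
 D(\Pi)=C+\gamma\bigl(L_\Pi^TRL_\Pi+A_\Pi^T\Pi A_\Pi\bigr)-\Pi
\end{equation}
is the Riccati residual. Throughout, the optimal cost is assumed to be finite.
It is then $x^T\Pi^*x$, where $\Pi^*\in\cP$ and $D(\Pi^*)=0$. We write
$A^*=A_{\Pi^*}$.

\subsection{Sarsa}\label{s:sarsa}

Sarsa(0) estimates the action values by $z^T\Theta z$, where $z=(x,u)$, and
uses the gain $L=-\Theta_{22}^{-1}\Theta_{21}$. We draw the first pair $z$ of
each episode from a law of full support. The algorithm is then exactly TD(0)
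for the system with state $z$ and data
\[
 \tilde F=\begin{pmatrix}F&G\\0&0\end{pmatrix},\
 \tilde G=\begin{pmatrix}0\\I\end{pmatrix},\
 \tilde Q=\begin{pmatrix}Q&0\\0&R\end{pmatrix},\
 \tilde Q^f=\begin{pmatrix}Q^f&0\\0&0\end{pmatrix},\ \tilde R=0 .
\]
Its closed loop is
$\tilde A_\Theta=\left(\begin{smallmatrix}F&G\\LF&LG\end{smallmatrix}\right)$.
Although $\tilde R=0$, we have $\tilde C>0$, and the residual (\ref{e:D}) is
smooth for $\Theta>0$. It vanishes at
$\Theta^*=\tilde C+\gamma(F\ G)^T\Pi^*(F\ G)$.

\subsection{Learning rates}

Condition (\ref{e:SL}) allows rates that simply ignore some directions of the
state space. We exclude this uninteresting cause of failure. Fix a
deterministic sequence $\eta_t\in(0,1]$ with $\sum\eta_t=\infty$ and
$\sum\eta_t^2<\infty$.

\begin{defn}
Let $K_t\ge1$ be deterministic with $\sum\eta_t/K_t=\infty$. The rates
$\alpha_t=\beta_t/\max\{1,\norm{x_t}\}^4$ are \emph{$K_t$-balanced} if
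$\beta_t\in(0,\eta_t]$ is $\cF_t$-measurable and, almost surely,
$\beta_t\ge\eta_t/K_t$ for all large $t$.
\end{defn}

Balanced rates satisfy (\ref{e:SL}) almost surely, since the episode starts in
the unit ball already make $\sum\alpha_t$ diverge.

\section{Convergence}

\begin{defn}
The LQ problem is \emph{integrable} if one of the following holds:
\begin{itemize}
\item[(I)] $G=0$ and $F^T=\pm F$;
\item[(II)] $F=aW$ for some $a\in\Real$;
\item[(III)] $n=2$, $W$ is invertible, $W^{-1}F$ is skew-symmetric, and
$C+W^{-1}+\gamma F^TW^{-1}F$ is a multiple of the identity.
\end{itemize}
\end{defn}

All scalar problems are integrable. For $n\ge2$ the integrable problems have
measure zero. A quarter turn of the plane with $G=R=Q=Q^f=I$ has type (III).
Let
\[
 \Omega=\{\Pi\in\cP: D(\Pi)\text{ has a positive and a negative eigenvalue}\}.
\]
For $n\ge2$ this set is large (Lemmas~\ref{l:basic} and \ref{l:omega}). It is
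open and connected. It contains a multiple of every $\Pi\in\cP$ that is not
proportional to $\Pi^*$. It also contains every $\Pi\in\cP$ with
$\Pi\nleq\Pi^*$ and $\Pi\ngeq C$, so it is unbounded.

\begin{thm}\label{t:main}
Suppose that the problem is not integrable, and let $\Pi_0\in\cP$,
$\Pi_0\ne\Pi^*$.
\begin{itemize}
\item[(a)] Let $\psi:[0,\infty)\to\Omega$ be continuous, and let
$K_t\to\infty$, however slowly. There are $K_t$-balanced rates such that,
almost surely, all $\Pi_t$ are positive definite and
$|\Pi_t-\psi(\tau_t)|\to0$ for a random sequence $\tau_t\to\infty$ with
$\tau_{t+1}-\tau_t\to0$. In particular, TD(0) can be made to converge to any
point of $\Omega$, or to diverge to infinity.
\item[(b)] Let $P_1,\dots,P_k\in\Omega$ and $r>0$. There are a constant $K$
and $K$-balanced rates such that, almost surely, the $\Pi_t$ are positive
definite and bounded, and come within $r$ of each $P_i$ infinitely often. If
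$k=1$, they eventually stay within $r$ of $P_1$.
\end{itemize}
In (a), $K_t$ cannot be replaced by a constant: under $K$-balanced rates,
almost surely $\Pi_t$ has no limit in $\cP$ other than $\Pi^*$.
\end{thm}

\begin{thm}\label{t:safe}
Suppose that the problem is integrable and the rates are $K_t$-balanced. Then
$\Pi_t\to\Pi^*$ almost surely on the event that the $\Pi_t$ are positive
definite and bounded. The probability of this event tends to one, uniformly in
the rates, as $\Pi_0\to\Pi^*$ and $\sum\eta_t^2\to0$.
\end{thm}

Thus bounded positive definite iterates converge to the optimum under all
balanced rates if and only if the problem is integrable.

\begin{thm}\label{t:sarsa}
For Sarsa(0), the conclusions of Theorem~\ref{t:safe} hold if $F=0$ and $G=0$.
For every other system, including scalar ones, the conclusions of
Theorem~\ref{t:main} hold, with $\Omega$ formed from the data of
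Section~\ref{s:sarsa}.
\end{thm}

The proofs are in Appendix~\ref{a:proof}. We give two examples.

First, take two uncoupled scalar systems: $F=\operatorname{diag}(f_1,f_2)$
with $f_1\ne f_2$ as small as we like, and $G=R=Q=Q^f=I$. With $\Pi_0>\Pi^*$,
the hypotheses of \cite{szita} hold. Every closed loop $A_\Pi=(I+\Pi)^{-1}F$,
$\Pi\in\cP$, is a strong contraction, and $D'(\Pi^*)$ is self-adjoint and
negative definite. So no fixed, nondegenerate reweighting of the states
destabilizes $\Pi^*$, in contrast to \cite{baird}. Nevertheless, the problem is
not integrable, and Theorem~\ref{t:main} applies.

Second, suppose that $G\ne0$ and that the range of $F$ is not contained in the
range of $G$. This covers every controllable system with $m<n$. Such a problem
is not integrable, and \emph{the limit policy can be made arbitrarily costly}.
Indeed, take $v_0,v_1$ with $G^Tv_0=0$, $F^Tv_0\ne0$ and $G^Tv_1\ne0$. For
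$v=v_0+\epsilon v_1$ and $\Pi=\epsilon^{-2}vv^T$ we get
\[
 L_\Pi=-\epsilon^{-1}R^{-1}G^Tv_1v^TF/(1+v_1^TWv_1).
\]
The cost matrix of this policy is at least $\gamma L_\Pi^TRL_\Pi$, which is
unbounded as $\epsilon\to0$. Moreover $\Pi+\epsilon'I\in\Omega$ for small
$\epsilon,\epsilon'>0$.

The rates in Theorem~\ref{t:main} are adversarial. They are computed online
from the model and the current estimate, and we give no bound on the constant
$K$. The next theorem concerns the rates that \cite{szita} actually
constructs. They fail for a different reason, namely rare long episodes.

\begin{thm}\label{t:cap}
Let $\alpha_t=\min\{\eta_t,\norm{x_t}^{-4}\}$ with $\eta_t$ nonincreasing, and
let $\Pi_0\in\cP$ and $1\le s\le2$.
\begin{itemize}
\item[(a)] If $\sum\eta_t^s=\infty$ and $\rho(A^*)>(1-p)^{-1/(4s)}$, then
$\Pr(\Pi_t\to\Pi^*)=0$.
\item[(b)] If $\sum\eta_t^s<\infty$, $n=1$, $|F|<(1-p)^{-1/(4s)}$, and $\nu$
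has a finite eighth moment, then $\Pr(\Pi_t\to\Pi^*)=1$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{a:cap}. With $s=1$, part (a) shows that no such
sequence $\eta_t$ works beyond $(1-p)^{-1/4}$. For $\eta_t=(t+1)^{-a}$,
$1/2<a\le1$, the barrier is $(1-p)^{-a/4}$. It cannot be lowered, by part (b)
with $G=0$, where $\rho(A^*)=|F|$. A scalar system with
$(1-p)^{-1/4}<|F|<(1-p)^{-1/2}$ and small $G\ne0$ satisfies the norm condition
of \cite{szita}, and its gain almost surely fails to converge to the optimal
one.

\section{Kalman filter LQ control}\label{s:kalman}

For noisy, partially observed systems, \cite{szita} runs TD(0) on the Kalman
estimate. Writing $x_t$ for that estimate, the learner sees
\[
 x_{t+1}=Fx_t+Gu_t+\xi_t,\qquad u_t=L_{\Pi_t}x_t+\zeta_t,
\]
where $\xi_t$ is the innovation term and $\zeta_t$ is exploration noise. We
assume that, given $\cF_t$, they are centred, independent of each other and of
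the stopping decision, and have uniformly bounded fourth moments. At the first
step of an episode they have fixed covariances $\Sigma^\xi,\Sigma^\zeta$, not
both zero. These are the properties of the filter of a detectable Gaussian
system that is restarted with a mean drawn from $\nu$ and a fixed covariance,
unless its first step is noiseless. The case $\xi_t=0$ is fully observed TD(0)
with exploration.

At the first step of an episode, the mean TD error is now
$x^TD(\Pi)x+\kappa(\Pi)$, where
\begin{equation}\label{e:kappa}
 \kappa(\Pi)=\gamma\tr(\Pi\Sigma^\xi)
 +\gamma\tr\bigl((R+G^T\Pi G)\Sigma^\zeta\bigr)>0 .
\end{equation}
This constant term removes all the exceptions.

\begin{thm}\label{t:kalman}
Take any such problem, integrable or not. Let $\Pi_0,P\in\cP$ with
$P\nleq\Pi^*$, let $K_t\to\infty$, and let $\epsilon>0$. There are
$K_t$-balanced rates such that, with probability at least $1-\epsilon$, all
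$\Pi_t$ are positive definite and $\Pi_t\to P$.
\end{thm}

The proof is at the end of Appendix~\ref{a:proof}.

\appendix

\section{The geometry of the Riccati residual}

The lemmas below cover both TD(0) and Sarsa(0). For Sarsa, ``integrable''
means $F=0$ and $G=0$. In arguments common to both, we drop the tildes and
write $n$ for the size of the matrices.

\begin{lem}\label{l:basic}
Let $\Pi\in\cP$ and $A=A_\Pi$.
\begin{itemize}
\item[(i)] Put $b=A^Tx$ and $\theta=x^TG(R+G^T\Pi G)^{-1}G^Tx$. For small $s$,
\[
 D(\Pi+sxx^T)=D(\Pi)-sxx^T+\frac{\gamma s}{1+s\theta}\,bb^T .
\]
Hence $D'(\Pi)H=\gamma A^THA-H$ for $H\in\cS$.
\item[(ii)] $\gamma\rho(A^*)^2<1$, so all eigenvalues of $D'(\Pi^*)$ have
negative real part.
\item[(iii)] If $D(\Pi)\le0$ then $\Pi\ge C$. If $D(\Pi)\ge0$ then
$\Pi\le\Pi^*$. The only zero of $D$ in $\cP$ is $\Pi^*$.
\end{itemize}
\end{lem}

\begin{proof}
These facts are standard. For (i), write the control at a state $y$ as
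$L_\Pi y+v$. Replacing $\Pi$ by $\Pi+sxx^T$ changes the minimum of
$u^TRu+V(Fy+Gu)$ by
\[
 \min_v\bigl[v^T(R+G^T\Pi G)v+s(b^Ty+x^TGv)^2\bigr]=s(b^Ty)^2/(1+s\theta).
\]
The matrices $xx^T$ span $\cS$, which gives the derivative. Part (ii) follows
from the Lyapunov inequality $\Pi^*-\gamma A^{*T}\Pi^*A^*\ge C>0$.

The first claim of (iii) is clear from (\ref{e:D}). For the second, let
$H=\Pi-\Pi^*$. Using $L_{\Pi^*}$ in place of the minimizing gain gives
$D(\Pi)\le\gamma A^{*T}HA^*-H$. If $D(\Pi)\ge0$, iteration yields
$H\le\gamma^k(A^{*T})^kH(A^*)^k\to0$. The same argument works with any zero in
place of $\Pi^*$, so the zero is unique.
\end{proof}

\begin{lem}\label{l:omega}
Let $n\ge2$. Then $\Omega$ is connected and meets every ray of $\cP$ except
that of $\Pi^*$. If $\Pi_0\in\cP\setminus\Omega$ and $\Pi_0\ne\Pi^*$, there is
a positive or negative definite $H$ and a segment $\Pi_0+sH$, $0\le s\le s_1$,
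in $\cP$ that ends in $\Omega$ and on which $\ip DH>0$.
\end{lem}

\begin{proof}
For $\Pi\in\cP$ and $y\ne0$, the quantity
\[
 y^TD(s\Pi)y/s=y^TCy/s+\gamma\min_u\bigl[u^TRu/s+V(Fy+Gu)\bigr]-V(y)
\]
is strictly decreasing in $s>0$. Hence so are the extreme eigenvalues of
$D(s\Pi)/s$. The smallest is positive for small $s$, and negative for large
$s$ by Lemma~\ref{l:basic}(iii). Where it vanishes, the largest is positive
unless $s\Pi=\Pi^*$. So the ray of $\Pi^*$ misses $\Omega$, and every other ray
meets it in a nonempty interval. The open map $\Pi\mapsto\Pi/\tr\Pi$ on
$\Omega$ thus has connected fibres. Its image is a relatively open convex set
of dimension at least two, minus a point, which is connected. Therefore
$\Omega$ is connected.

Suppose that $D(\Pi_0)\ge0$. Choose $H>0$ such that the line $\Pi_0+\Real H$
misses $\Pi^*$. Let $[0,s_0]$ be the maximal interval on which
$D(\Pi_0+sH)\ge0$. It is bounded by Lemma~\ref{l:basic}(iii). On it $D\ne0$,
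so $\ip DH>0$, and this inequality persists slightly beyond $s_0$. In that
range choose $s_1$ with $D\ngeq0$. Since $\ip DH>0$, the matrix $D$ is
indefinite there. If $D(\Pi_0)\le0$, argue in the same way with $H<0$, using
that $\Pi\ge C$ as long as $D(\Pi)\le0$.
\end{proof}

We call $x$ \emph{null} for $D$ if $x^TDx=0$. The next fact is classical.

\begin{lem}\label{l:null}
Let $D\in\cS$ be indefinite and $H\in\cS$. If $x^THx=0$ for all null $x$, then
$H\in\Real D$. If $(x^THx)(x^TDx)\ge0$ for all $x$, then $H=\lambda D$ with
$\lambda\ge0$. The null vectors span $\Real^n$, and the matrices $xx^T$ with
$x$ null span $D^\perp$.
\end{lem}

\begin{proof}
Fix $e$ with $e^TDe=1$, and let $x^TDx<0$. The quadratic polynomial
$s\mapsto(x+se)^TD(x+se)$ has two simple real roots. Under either hypothesis,
the corresponding polynomial for $H$ vanishes at both. Hence
$x^THx=(e^THe)\,x^TDx$ on an open set, and $H=(e^THe)D$. The sign of $\lambda$
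is clear. The last sentence follows from the first claim, by duality and
because $vv^T\notin\Real D$ for $v\ne0$.
\end{proof}

\begin{lem}\label{l:key}
If the problem is not integrable, then $\Omega$ contains no nonempty smooth
hypersurface $\Sigma$ whose tangent space at each $\Pi\in\Sigma$ is
$D(\Pi)^\perp$.
\end{lem}

\begin{proof}
Suppose that $\Sigma$ exists. Note that $n\ge2$, so $\dim\cS\ge3$.

\medskip\noindent\emph{Step 1: no open piece of $\Sigma$ lies in an affine
hyperplane.} Otherwise, fix $\Pi$ in the piece and let $D_0=D(\Pi)$. Then
$D\in\Real D_0$ on the piece. For null $x\ne0$ and small $s$, the point
$\Pi+sxx^T$ lies in the piece. By Lemma~\ref{l:basic}(i),
\[
 \gamma bb^T/(1+s\theta)-xx^T\in\Real D_0\quad\text{for all small }s\ne0 .
\]
The line $\Real D_0$ contains no matrix of rank one. Hence $b\ne0$, and
comparing two values of $s$ gives $\theta=0$, that is, $G^Tx=0$. The null
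vectors span $\Real^n$, so $G=0$. Then $D$ is affine, and it is injective by
Lemma~\ref{l:basic}(ii). It cannot map a piece of dimension at least two into
a line.

\medskip\noindent\emph{Step 2: a symmetry condition.} Let $X_1,X_2$ be tangent
fields of $\Sigma$. Differentiating $\ip D{X_i}=0$ gives
$\ip{D'X_1}{X_2}-\ip{D'X_2}{X_1}=-\ip D{[X_1,X_2]}=0$. So the skew-adjoint
operator $\Gamma H=A^THA-AHA^T$ on $\cS$, where $A=A_\Pi$, satisfies
\begin{equation}\label{e:frob}
 \Gamma(D^\perp)\subset\Real D\qquad\text{on }\Sigma .
\end{equation}

\medskip\noindent\emph{Step 3: we may assume that $\Gamma\ne0$ on $\Sigma$.}
If $\Gamma=0$, then $A^Tx=\pm Ax$ for each $x$. A vector space is not a union
of two proper subspaces, so $A^T=\varepsilon A$ with $\varepsilon=\pm1$.

For TD(0), the identity $RL_\Pi=-G^T\Pi A$ gives
\begin{equation}\label{e:A}
 A=(I+W\Pi)^{-1}F,\qquad D=C-\Pi+\gamma F^T\Pi A .
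\end{equation}
So $A^T=\varepsilon A$ is equivalent to the affine equation
\begin{equation}\label{e:affine}
 (I+W\Pi)F^T=\varepsilon F(I+\Pi W).
\end{equation}
Suppose that it holds for all $\Pi\in\cS$. Then $F^T=\varepsilon F$, and
$(Wx)(Fx)^T=\varepsilon(Fx)(Wx)^T$ for all $x$. If $W=0$, the problem has type
(I). Let $W\ne0$. If $\varepsilon=-1$, each $x$ has $Wx=0$ or $Fx=0$, so
$F=0$. If $\varepsilon=1$, then $(x^TFx)Wx=(x^TWx)Fx$, so the ratio
$x^TFx/x^TWx$ has zero gradient where it is defined, and $F=aW$. Both cases
have type (II).

For Sarsa, the lower left block of $\tilde A^T=\varepsilon\tilde A$ reads
$\Theta_{22}G^T+\varepsilon\Theta_{21}F=0$. This linear equation holds for all
$\Theta$ only if $F=0$ and $G=0$.

As the problem is not integrable, $\{\Gamma=0\}$ lies in two affine
hyperplanes. By Step 1 they are nowhere dense in $\Sigma$, and we remove them.

\medskip\noindent\emph{Step 4: matrices of size at least three.} A nonzero
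skew-adjoint operator cannot vanish on a hyperplane. So by
Lemma~\ref{l:null} and (\ref{e:frob}), $\Gamma(xx^T)$ is a nonzero multiple of
$D$ for some null $x$. Hence the indefinite matrix $D$ has rank two at every
point of $\Sigma$.

Fix a point of $\Sigma$ and $v\ne0$ with $Dv=0$. The rank is constant, so $v$
extends to a smooth kernel vector along any curve in $\Sigma$. Differentiating
$v^TDv=0$ gives $v^T(D'H)v=0$ for all $H\in D^\perp$. This means that
\[
 \gamma(Av)(Av)^T-vv^T\in\Real D .
\]
Applying this matrix to $v$ gives $\gamma(v^TAv)Av=\norm v^2v$. So
$Av=\lambda v$ with $\gamma\lambda^2=1$. Then (\ref{e:D}) gives
$v^TDv\ge v^TCv>0$, a contradiction.

\medskip\noindent\emph{Step 5: matrices of size two.} Write $\sym$ for the
symmetric part and $\adj$ for the adjugate. Let $S=\sym A$ and $N=A-S$. Then
$\Gamma H=2(SHN-NHS)$. So $S\ne0$, and $\Gamma$ annihilates
$\adj S=\sym\adj A$. Since $\dim\cS=3$, this matrix spans the kernel of
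$\Gamma$. By (\ref{e:frob}) the kernel meets $D^\perp$ nontrivially. Thus
$\sym\adj A$ is nonzero and tangent to $\Sigma$.

We rescale it to an affine vector field $X$, and put $q=\ip DX$. For TD(0),
(\ref{e:A}) gives
\[
 X=\sym\bigl(\adj(F)(I+W\Pi)\bigr),\qquad
 q=\ip{C-\Pi}X+\gamma\det(F)\tr(F^T\Pi),
\]
and we set $M=\adj(F)W$. For Sarsa, $F$ and $G$ are scalars and
$\adj\tilde A=h\,(L,-1)$, where $h=(G,-F)^T$ and $\tilde Ah=0$. With
$M=h\,(0,1)$ we get
\[
 X=\sym(M\Theta),\qquad q=\ip{\tilde C-\Theta}X .
\]
In both cases $X$ is nonzero on $\Sigma$ and tangent to it, and has linear
part $\sym(M\Pi)$. The function $q$ is a polynomial of degree at most two that
vanishes on $\Sigma$. Its quadratic part is $-\tr(M_0\Pi^2)$, where
$M_0=\sym M$. If $M$ is invertible, then we are in the TD case, and $F,W$ are
invertible.

\emph{Suppose that $q$ is not the zero polynomial.} By Step 1, it is an
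irreducible quadratic, so $M_0\ne0$. The polynomial $\ip{\nabla q}X$ has
degree at most two and also vanishes on $\Sigma$. Coprime polynomials in three
variables cannot both vanish on a surface. Hence $\ip{\nabla q}X=\mu q$ for a
constant $\mu$. Comparing the quadratic parts at $\Pi=xx^T$, where
$x=(\cos\phi,\sin\phi)^T$, gives
\[
 (x^TM_0x)^2+x^TM_0Mx=\mu\,x^TM_0x .
\]
Only the first term can contain the harmonic $4\phi$, and it does so unless
$M_0=\lambda I$. So $M_0=\lambda I$ with $\lambda\ne0$, and $\mu=2\lambda$. In
particular $M$ is invertible. The field $X$ vanishes at $\Pi=-W^{-1}$, so the
polynomial $q$ vanishes there too. But $W^{-1}F=\adj(M)/\det W$, so
\[
 q(-W^{-1})=-\gamma\det(F)\tr(W^{-1}F)=-2\lambda\gamma\det F/\det W\ne0,
\]
a contradiction.

\emph{Suppose that $q$ is the zero polynomial.} Then $M$ is skew-symmetric.
If $M=0$, then $X$ is a nonzero constant orthogonal to all values of $D$. This
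is impossible, because $D'(\Pi^*)$ is invertible. So $M$ is a nonzero multiple
of the quarter turn $J$. Hence $W$ is invertible and $W^{-1}F=aJ$ for some
$a$. Put $Y=\Pi+W^{-1}$ and $C_1=C+W^{-1}+\gamma F^TW^{-1}F$. From (\ref{e:A})
and $J^TY^{-1}J=Y/\det Y$ we obtain
\begin{equation}\label{e:III}
 D=C_1-(1+\gamma a^2/\det Y)\,Y .
\end{equation}
Now $X=\sym(MY)$, so $q=\tr(C_1MY)$. As this vanishes for all $Y$, the matrix
$C_1J$ is skew-symmetric. So $C_1$ is a multiple of $I$, and the problem has
type (III). This last contradiction proves the lemma.
\end{proof}

\begin{lem}\label{l:potential}
If the problem is integrable, there are smooth functions $\Phi$ and $\mu>0$ on
a neighbourhood of the closure of $\cP$ such that $\nabla\Phi=-\mu D$.
\end{lem}

\begin{proof}
For Sarsa, $D=\tilde C-\Theta$ and the claim is clear. For types (I) and (II),
equation (\ref{e:affine}) holds identically. So $D'$ is self-adjoint on the
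convex set $\{R+G^T\Pi G>0\}$, and $-D$ is a gradient there.

For type (III), formula (\ref{e:III}) holds with $C_1=c_1I$. Put $v=\tr Y$ and
$w=\frac12\tr Y^2$. Then $\nabla v=I$, $\nabla w=Y$ and $\det Y=v^2/2-w$.
Choose a bounded smooth $g:\Real\to\Real$ with $g(d)=c_1/(1+\gamma a^2/d)$ for
$d\ge\frac12\det W^{-1}$. Let $\varphi(v,w)$ be the value at $0$ of the
solution of $dw/dv=g(v^2/2-w)$ through $(v,w)$. Solutions are global because
$g$ is bounded. So $\varphi$ is smooth, $\varphi_w>0$ and
$\varphi_v=-g\varphi_w$. For $\Pi\ge0$ we have $\det Y\ge\det W^{-1}$. Near
such $\Pi$, the function $\Phi=\varphi(v,w)$ therefore satisfies
\[
 \nabla\Phi=\varphi_w\,\bigl(Y-g(\det Y)I\bigr)
 =-\frac{\varphi_w}{1+\gamma a^2/\det Y}\,D .\qedhere
\]
\end{proof}

\section{The proofs of the main theorems}\label{a:proof}

We use three standard results.
\begin{itemize}
\item \emph{The orbit theorem} \cite{sussmann}. Given a family of smooth
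vector fields on a manifold, the set reachable from a point by finitely many
forward and backward flows is an immersed submanifold, to which all the
fields are tangent.
\item \emph{The Robbins--Siegmund theorem} \cite{robbins}. Suppose that
nonnegative adapted sequences satisfy
$E(v_{t+1}|\cF_t)\le(1+a_t)v_t-d_t+b_t$ and $\sum(a_t+b_t)<\infty$. Then,
almost surely, $v_t$ converges and $\sum d_t<\infty$.
\item \emph{L\'evy's conditional Borel--Cantelli lemma.} A series of uniformly
bounded nonnegative adapted terms and the series of their one-step conditional
expectations almost surely converge or diverge together.
\end{itemize}

Let $I_t$ be the indicator that an episode starts at time $t$. Let
$\cG_t\subset\cF_t$ be the history through the update of step $t-1$. It
determines $I_t$ and $\Pi_t$, and if $I_t=1$, then $x_t$ has law $\nu$ given
$\cG_t$. The update is
\[
 \Pi_{t+1}=\Pi_t+\beta_tZ_t,\qquad
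 Z_t=\delta_tx_tx_t^T/\max\{1,\norm{x_t}\}^4 .
\]
While $\Pi_t$ is in a compact subset of $\cP$, $|Z_t|$ is bounded. In the
setting of Section~\ref{s:kalman}, $E(|Z_t|^2|\cF_t)$ is bounded instead.

For a bounded measurable weight $w\ge0$, define the mean update
\[
 Z_w(\Pi)=\int w(x)\,\bigl(x^TD(\Pi)x+\kappa(\Pi)\bigr)\,
 \frac{xx^T}{\max\{1,\norm x\}^4}\,d\nu(x).
\]
Here $\kappa=0$, except in the setting of Section~\ref{s:kalman}, where it is
given by (\ref{e:kappa}). Let $\cK(\Pi)$ be the closure of the convex cone of
all $Z_w(\Pi)$. Since $\nu$ has full support, its dual cone is
\begin{equation}\label{e:dual}
 \bigl\{H\in\cS:\ (x^THx)\bigl(x^TD(\Pi)x+\kappa(\Pi)\bigr)\ge0
 \text{ for all }x\bigr\}.
\end{equation}
A smooth vector field $X$ on an open subset of $\cP$ is \emph{feasible} if
$X(\Pi)\in\cK(\Pi)$ at each point. A \emph{feasible path} is a finite
concatenation of forward integral curves of feasible fields.

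\begin{lem}\label{l:reach}
Let $\kappa=0$, and suppose that the problem is not integrable. Any two points
of a connected open set $U\subset\Omega$ are joined by a feasible path in $U$.
From any point of $\cP\setminus\{\Pi^*\}$, a feasible path in
$\cP\setminus\{\Pi^*\}$ leads to any point of $\Omega$.
\end{lem}

\begin{proof}
By (\ref{e:dual}) and Lemma~\ref{l:null}, $\cK(\Pi)$ is the whole half-space
$\{H:\ip{D(\Pi)}H\ge0\}$ for $\Pi\in\Omega$. Consider all smooth fields on $U$
that are orthogonal to $D$. They are feasible together with their negatives,
and they span $D^\perp$ at each point. By the orbit theorem, an orbit that is
not open contains a hypersurface with tangent spaces $D^\perp$.
Lemma~\ref{l:key} excludes this. So all orbits are open, and the connected set
$U$ is a single orbit.

If $\pm D(\Pi)\ge0$ and $D(\Pi)\ne0$, then (\ref{e:dual}) gives
$\cK(\Pi)=\{H:\pm H\ge0\}$. So a constant definite field $H$ is feasible on
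the open set $\{\ip DH>0\}$. The second claim now follows from
Lemma~\ref{l:omega} and the first claim with $U=\Omega$.
\end{proof}

The next lemma turns feasible paths into learning rates, by the usual ODE
argument of stochastic approximation.

\begin{lem}\label{l:transfer}
Let $U\subset\cP$ and $B'\subset U$ be open, and let $B\subset U$ be compact.
Suppose that from each point of $B$ a feasible path in $U$ leads into $B'$.
Then there are constants $K,\Lambda$ with the following property. Let $\sigma$
be a $(\cG_t)$-stopping time with $\Pi_\sigma\in B$. There are a time
$\sigma'>\sigma$, determined by $\sigma$ and $\Pi_\sigma$, and rates
$\beta_t\in[\eta_t/K,\eta_t]$ for $\sigma\le t<\sigma'$, such that
\[
 \Pr\bigl(\Pi_t\in U\text{ for }\sigma\le t\le\sigma',\
 \Pi_{\sigma'}\in B'\bigm|\cG_\sigma\bigr)
 \ge1-\Lambda\sum_{\sigma\le t<\sigma'}\eta_t^2 .
\]
\end{lem}

We call this procedure a \emph{transfer}. It \emph{fails} as soon as $\Pi_t$
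leaves $U$, or if it ends outside $B'$.

\begin{proof}
Consider first one integral curve $\chi:[0,S]\to U$, $S>0$, of a feasible
field $X$, possibly the zero field. Let $r>0$ be so small that the closed
$r$-neighbourhood $N$ of the curve lies in $U$ and in the domain of $X$. We
find $r'>0$ such that, from within $r'$ of $\chi(0)$, the iterates can be kept
in $N$ and brought within $r$ of $\chi(S)$, with a probability bound of the
stated form. The lemma then follows by choosing the radii backwards along the
pieces of a path, and taking a finite subcover of $B$.

Let $\ell$ bound $|X|$ and the Lipschitz constant of $X$ on $N$. Fix
$\epsilon\in(0,1)$. Each $Z_w$ is continuous and $N$ is compact. So there is a
measurable choice $\Pi\mapsto w_\Pi$ among finitely many weights with
$|Z_{w_\Pi}(\Pi)-X(\Pi)|\le\epsilon$ on $N$. Put $w_\Pi=0$ outside $N$. Choose
$h>0$ with $h(1+w_\Pi)\le1$ everywhere, and set
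\[
 \beta_t=h\eta_t\bigl(\epsilon+I_tw_{\Pi_t}(x_t)\bigr),\qquad
 s_t=ph\sum_{\sigma\le j<t}\eta_j .
\]
Let $\sigma'$ be the first $t$ with $s_t\ge S$, and let $K=1/(h\epsilon)$. We
will take $\Lambda\ge\epsilon^{-2}$, so we may assume $\eta_t\le\epsilon$ for
$\sigma\le t<\sigma'$. Below, the constants in $O(\epsilon)$ do not depend on
$\epsilon$ or $h$.

While $t<\sigma'$ and $\Pi_t\in N$, write $X_t=X(\chi(s_t))$ and
\[
 \Pi_{t+1}-\Pi_t=h\eta_t\bigl[pX_t+I_t(X(\Pi_t)-X_t)+(I_t-p)X_t+m_t
 +O(\epsilon)\bigr].
\]
Here $m_t$ is $(\epsilon+I_tw_{\Pi_t}(x_t))Z_t$ minus its conditional mean
given $\cG_t$. The $m_t$ are martingale differences with bounded conditional
variance, and so are the terms $(I_t-p)X_t$ for $t>\sigma$. We stop their
weighted sums at the exit from $N$. By Doob's inequality, both sums stay below
$\epsilon$ outside an event of probability at most
$\Lambda\sum_{\sigma\le t<\sigma'}\eta_t^2$, for a suitable $\Lambda$. The
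omitted term with $t=\sigma$ is $O(\epsilon)$.

The sum of the terms $ph\eta_jX_j$ is a Riemann sum of mesh at most
$\epsilon$. It equals $\chi(s_t\wedge S)-\chi(0)+O(\epsilon)$. Also
$\sum_{\sigma\le j<\sigma'}h\eta_j\le(S+1)/p$. Hence, outside the exceptional
event, $d_t=|\Pi_t-\chi(s_t\wedge S)|$ satisfies
\[
 d_t\le r'+O(\epsilon)+\ell\sum_{\sigma\le j<t}h\eta_jd_j
\]
up to and including the earlier of $\sigma'$ and the exit time from $N$.
Gronwall's inequality gives $d_t\le(r'+O(\epsilon))e^{\ell(S+1)/p}$. This is
less than $r$ for small $r'$ and $\epsilon$, so there is no exit, and
$d_{\sigma'}<r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) Choose $0=s_1<s_2<\cdots\to\infty$ with $s_{j+1}-s_j\to0$, and open balls
$U_j\supset\psi([s_j,s_{j+1}])$ whose closures lie in $\Omega$ and whose radii
tend to zero. Choose closed balls $B_j$ of positive radius, centred at
$\psi(s_j)$, with $B_j\cup B_{j+1}\subset U_j$. By Lemmas~\ref{l:reach} and
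\ref{l:transfer}, there is a transfer in $U_j$ from $B_j\cup B_{j+1}$ into the
interior of $B_{j+1}$, with constants $K^{(j)},\Lambda_j$. Choose increasing
times $T_j$ such that
\[
 K_t\ge K^{(j)}\ \text{ for }t\ge T_j,\qquad
 \Lambda_j\sum_{t\ge T_j}\eta_t^2\le2^{-j-2},
\]
and such that after $T_j$ a single step from $U_j$ cannot leave $\Omega$.

\emph{Stage $j$} performs this transfer once, and then repeats it until the
time is at least $T_{j+1}$. Suppose that stage 1 begins in $B_1$ after time
$T_1$. The transfers occupy disjoint time intervals, so the probability that
any of them fails is at most $\sum_j2^{-j-2}=1/4$. If none fails, put
$\tau_t=s_j$ during stage $j$. Then $|\Pi_t-\psi(\tau_t)|\to0$ and
$\beta_t\ge\eta_t/K_t$.

It remains to reach $B_1$ and to deal with failures. By Lemma~\ref{l:reach} and
the continuity of flows, every point of $\cP\setminus\{\Pi^*\}$ is interior to
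a closed ball $B$ that admits a transfer into the interior of $B_1$, within an
open set $U$ with compact closure in $\cP\setminus\{\Pi^*\}$. Fix countably
many such balls whose interiors cover $\cP\setminus\{\Pi^*\}$.

An \emph{attempt} selects the first of these balls whose interior contains the
current iterate. It waits, using positive rates so small that the iterate
stays in that interior. The wait ends when $t\ge T_1$, the transfer has failure
probability at most $1/4$, and no later single step from $U$ can leave
$\cP\setminus\{\Pi^*\}$. The attempt then performs the transfer and runs
stages $1,2,\dots$. At any failure the iterate is still in
$\cP\setminus\{\Pi^*\}$, and we begin a new attempt. Each attempt runs forever
with conditional probability at least $1/2$, so almost surely one of them
does.

(b) Take a connected open set $U$ with compact closure in $\Omega$ that
contains all the $P_i$. If $k=1$, take a ball of radius less than $r$ around
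$P_1$. Choose closed balls $B_i\subset U$ of radius less than $r$ around the
$P_i$. Replace the stages by the transfers $B_1\to\cdots\to B_k\to B_1$ in
$U$, repeated forever, and choose $T_1$ large enough for all of them. There are
finitely many different transfers, so one constant $K$ suffices. The attempts
are organized as before.

For the last claim, suppose that the rates are $K$-balanced and
$\Pi_t\to P\in\cP$, $P\ne\Pi^*$. Put $y_t=x_t/\max\{1,\norm{x_t}\}$. The
martingale part of $\sum\beta_tZ_t$ converges almost surely on this event.
Hence so does $\sum\beta_t(y_t^TD(\Pi_t)y_t)\,y_ty_t^T$. For large $t$, the
inner product of its $t$th term with $D(P)$ is at least
$\eta_t[I_t(y_t^TD(P)y_t)^2/K-o(1)]$. The series
$\sum\eta_t(I_ty_t^{\otimes4}-E(I_ty_t^{\otimes4}))$ converges almost surely.
As $\nu$ has full support and $D(P)\ne0$, the lower bounds therefore sum to
$+\infty$, a contradiction.
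\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:safe}]
Fix an integer $b>|\Pi^*|$, and stop the process when it leaves
$\{\Pi\in\cP:|\Pi|\le b\}$. On this set $|Z_t|$ is bounded. Take $\Phi$ from
Lemma~\ref{l:potential}. After modifying it away from the closure of this set
and adding a constant, we may assume that it is smooth and nonnegative on
$\cS$, with bounded Hessian. With $y_t$ as above, before stopping we have
\begin{equation}\label{e:descent}
 E(\Phi(\Pi_{t+1})|\cF_t)\le\Phi(\Pi_t)
 -c_1\beta_t\bigl(y_t^TD(\Pi_t)y_t\bigr)^2+c_2\eta_t^2
\end{equation}
for constants $c_1,c_2>0$.

Consider the event that the process is never stopped. By the Robbins--Siegmund
theorem, $\Phi(\Pi_t)$ converges and
$\sum(\eta_t/K_t)I_t(y_t^TD(\Pi_t)y_t)^2<\infty$. L\'evy's lemma and the full
support of $\nu$ give $\sum(\eta_t/K_t)I_t|D(\Pi_t)|^2<\infty$, whereas
$\sum(\eta_t/K_t)I_t=\infty$. So a subsequence of $\Pi_t$ tends to a positive
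semidefinite zero of $D$. This zero is at least $C$, so it is $\Pi^*$. Hence
$\Phi(\Pi_t)\to\Phi(\Pi^*)$.

The Hessian of $\Phi$ at $\Pi^*$ is $-\mu(\Pi^*)D'(\Pi^*)$. It is self-adjoint,
and so positive definite by Lemma~\ref{l:basic}(ii). For small $r$, the
function $\Phi-\Phi(\Pi^*)$ is therefore nonnegative on the ball of radius
$2r$, and at least some $e_r>0$ on the shell $r\le|\Pi-\Pi^*|\le2r$. The
iterates eventually avoid this shell, and their steps tend to zero. As they
accumulate at $\Pi^*$, they eventually stay within $r$ of it. Since $r$ and
$b$ were arbitrary, the first claim follows.

For the second claim, fix a small $r$ and stop at the exit from the $r$-ball
around $\Pi^*$. If $\sum\eta_t^2$ is small, the exit point lies in the shell.
By (\ref{e:descent}), the probability of exit is at most
$(\Phi(\Pi_0)-\Phi(\Pi^*)+c_2\sum\eta_t^2)/e_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sarsa}]
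All the lemmas were proved for Sarsa as well, so the two preceding proofs
apply without change.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kalman}]
Now $\kappa>0$. Taking $x$ small in (\ref{e:dual}) shows that every $H$ in the
dual cone is positive semidefinite. So the constant field $I$ is feasible on
$\cP$. If $\Pi\nleq\Pi^*$, then $D(\Pi)$ has a negative eigenvalue by
Lemma~\ref{l:basic}(iii). Then $x^TD(\Pi)x+\kappa(\Pi)<0$ on a nonempty open
set, where $x^THx$ must vanish. So $H=0$ and $\cK(\Pi)=\cS$.

Thus every segment in the open set $\{\Pi\in\cP:\Pi\nleq\Pi^*\}$ is feasible.
For large $s$, so is the polygon through $\Pi_0$, $\Pi_0+sI$, $P+sI$ and $P$.
Lemma~\ref{l:transfer} used only second moments of $Z_t$, so it still applies.
Run one attempt from the proof of Theorem~\ref{t:main}(a), with $\psi\equiv P$
and with balls $U_j$ in this open set. Choose the waiting time and the $T_j$ so
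large that the transfers fail with total probability at most $\epsilon/2$. By
Markov's inequality, sufficiently small rates keep the iterate in its initial
ball during the wait with probability at least $1-\epsilon/2$. After a failure,
use $\beta_t=\eta_t$.
\end{proof}

\section{The proof of Theorem~\ref{t:cap}}\label{a:cap}

(a) Choose $\lambda$ with $\gamma^{-1/(4s)}<\lambda<\rho(A^*)$ that is not the
modulus of an eigenvalue of $A^*$. Split $x=x^++x^-$ along the invariant
subspaces of the eigenvalues of modulus above and below $\lambda$. On these
subspaces choose norms $\norm\cdot_*$ in which $A^*$ multiplies lengths by
more than $\lambda$ and by less than $\lambda$, respectively. Scale them so
that $\norm{x^+}_*\le\norm x$. Every $A$ close to $A^*$ preserves the cone
$\{\norm{x^-}_*<\norm{x^+}_*\}$, and satisfies
$\norm{(Ax)^+}_*\ge\lambda\norm{x^+}_*$ on it. On the cone, $V^*(x)=x^T\Pi^*x$
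is comparable to $\norm{x^+}_*^2$. As $\lambda>1$, there is an $N$ such that
any $N$ such steps at least double $V^*$. Let $O$ be the part of the cone where
$\norm{x^+}_*>1$.

Let $k_t$ be the least $k\ge0$ with $\lambda^{4k}\eta_{2t}\ge1$. Call $t\ge1$
\emph{good} if $k_t+N\le t$. Every large $t$ with $\eta_{2t}\ge t^{-2}$ is
good. Since $\eta_t$ is monotone, the sum of $\eta_{2t}^s$ over good $t$
diverges. For good $t$, let $E_t$ be the event that an episode starts at time
$t$ in $O$ and does not stop in its first $k_t+N$ steps. Since
$\gamma>\lambda^{-4s}$,
\[
 \Pr(E_t)=p\,\nu(O)\gamma^{k_t+N}
 \ge p\,\nu(O)\gamma^N\lambda^{-4s}\eta_{2t}^s ,
\]
so $\sum\Pr(E_t)=\infty$. These events depend only on the stopping decisions
and the restarts, and any two of them are disjoint or independent. The second
Borel--Cantelli lemma remains valid when
$\Pr(E_t\cap E_{t'})\le\Pr(E_t)\Pr(E_{t'})$ for $t\ne t'$ \cite{erdos}. So
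almost surely infinitely many $E_t$ occur.

Suppose that also $\Pi_t\to\Pi^*$. Let $E_t$ occur for a large $t$, and
consider the $N$ steps $t+k_t\le j<t+k_t+N$. We have
$\eta_j\norm{x_j}^4\ge\eta_{2t}\lambda^{4k_t}\ge1$, so
$\alpha_j=\norm{x_j}^{-4}$. Hence
$|\delta_j|/\norm{x_j}^2=|\Pi_{j+1}-\Pi_j|=o(1)$. Since
$\delta_j\ge V_j(x_{j+1})-V_j(x_j)$, it follows that
$V^*(x_{j+1})\le(1+o(1))V^*(x_j)$. But these $N$ steps at least double $V^*$, a
contradiction.

\medskip
(b) Put $b_t=\min\{\eta_tx_t^4,1\}$. Then $\Pi_{t+1}$ is a convex combination
of $\Pi_t$ and, with weight $b_t$, a target in $[0,Q^f+Q+F^2\Pi_t]$. So
$\Pi_t\ge0$, and $|A_{\Pi_t}|\le|F|$ by (\ref{e:A}). Therefore
\[
 E|x_{t+1}|^{4s}\le\gamma|F|^{4s}E|x_t|^{4s}+p\int|x|^{4s}d\nu,
\]
and these moments are bounded. As $b_t^2\le\eta_t^s|x_t|^{4s}$, we get
$\sum b_t^2<\infty$ almost surely. The episode starts with $|x_t|\ge1$ give
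$\sum b_t=\infty$.

Let $e_t=\Pi_t-\Pi^*$. The function $D$ is concave on $[0,\infty)$, with
$D(0)=C$ and $D(\Pi^*)=0$. Hence $e_tD(\Pi_t)\le-(C/\Pi^*)e_t^2$, and for a
constant $c_3$,
\[
 E(e_{t+1}^2|\cF_t)\le(1+c_3b_t^2)e_t^2-2(C/\Pi^*)b_te_t^2+c_3b_t^2 .
\]
By the Robbins--Siegmund theorem, $e_t^2$ converges and $\sum b_te_t^2<\infty$.
So $e_t\to0$. \qed

\end{document}
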